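# A Short Proof of Distributed Finite-Time Nash Equilibrium Seeking for Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Fang, Lü and Wen: in a strongly monotone game with twice continuously differentiable costs, played over a connected undirected graph, their sign-based algorithm reaches the Nash equilibrium in finite time if the estimator gains are large enough. We first treat the estimates and then the actions. Both stages follow from the fact that two differentiable functions have the same derivative where one touches the other from below. No spectral graph theory or nonsmooth calculus is used, and sliding motions need no separate treatment. The proof only requires every gain to exceed the largest speed limit of the players, which is weaker than the original requirement. Finally, an example shows that this threshold cannot be multiplied by any constant less than one.

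**AMS subject classifications:** 91A43, 93C10, 93D40

**Key words:** Nash equilibrium, strongly monotone game, distributed algorithm, finite-time convergence.

## 1 Introduction

In a non-cooperative game, each player controls one argument of a cost that also depends on the decisions of the others. A Nash equilibrium is a profile of actions from which no unilateral deviation is profitable [1]. When the players communicate only with their neighbors, a standard way to find it is to estimate the profile by a consensus protocol and to run gradient play on the estimates (see, e.g., [2,3]). With smooth protocols the convergence is asymptotic.

Normalized and signed gradient flows can converge in finite time [4]. For games, Fang, Lü and Wen [5] combined a sign estimator with a gradient play whose speed is clipped from above and below. Their main result [5, Theorem 4.1] gives finite-time convergence for smooth strongly monotone games over connected undirected graphs, with sufficiently large gains. For the actions, their proof adapts an integral Lyapunov function of Ye [6]. For the estimates, it stacks the errors by Kronecker products, establishes that a modified Laplacian is positive definite, compares norms through its extreme eigenvalues and integrates a square-root differential inequality. Quadratic games receive a separate proof with a third Lyapunov function.

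The sign estimator goes back to Cao, Ren and Meng [7], as does the idea of analyzing it through its extreme errors. The spectral argument also appears in [8]. Following extreme values avoids eigenvalues, but it requires differentiating a nonsmooth function along a discontinuous flow. For a related consensus protocol, [9] does this with Clarke gradients, regularity and set-valued Lie derivatives.

The aim of this paper is to prove the theorem of [5] without either set of tools. We keep the two stages of [5], the extreme errors of [7] and the integral function of [5,6]. The simplification is that neither Lyapunov function is differentiated directly. Instead, each is touched from below by a function whose derivative can be read off the algorithm:

1. the largest estimation error is touched by the error of one suitable player;
2. the integral function is touched by its tangent.

The touching device is classical; it underlies the chain rule for convex functions in [10, Lemma 3.3]. Here it reduces each stage to a few lines, with a constant rate of decrease in both. The only external result needed beyond elementary real analysis is the existence of solutions.

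Section 2 fixes the setting and proves the touching lemma. Section 3 treats the estimates. Section 4 proves the main theorem and deduces the quadratic case. Section 5 gives an example on the size of the gains, and Section 6 contains closing comments.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory and basic notations

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A graph $\mathcal G$ on $\mathcal N$ is described by weights $a_{ik}\ge0$, where $a_{ik}>0$ means that $k$ is a neighbor of $i$. The Euclidean norm is written $\|\cdot\|$.

We say that $w$ *touches $W$ from below at $t$* if $w\le W$, $w(t)=W(t)$ and $w$ is differentiable at $t$.

**Lemma 2.1.** *Let $W:[t_0,\infty)\to[0,\infty)$ be locally Lipschitz and let $c>0$. Suppose that, for almost every $t$ with $W(t)>0$, some function $w$ touches $W$ from below at $t$ and has $\dot w(t)\le-c$. Then $W(t)=0$ for all $t\ge t_0+W(t_0)/c$.*

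*Proof.* The derivative $\dot W$ exists almost everywhere and $W$ is its integral. A derivative vanishes at an interior minimum. Applying this to $W-w$ gives $\dot W\le-c$ almost everywhere on $\{W>0\}$, and applying it to $W$ gives $\dot W=0$ almost everywhere on $\{W=0\}$. Hence $W$ is nonincreasing. If $W(t)>0$, then $W>0$ on $[t_0,t]$, so $0<W(t)\le W(t_0)-c(t-t_0)$. □

### 2.2 Problem formulation

Player $i\in\mathcal N$ chooses $x_i\in\mathbb R$ and pays $f_i(x)$, where $x=[x_1,\dots,x_N]^T$. Actions are scalar, as in the proofs of [5]; vector actions are covered in Remark 4.2. Put
$$\Gamma_i=\frac{\partial f_i}{\partial x_i},\qquad \Gamma=[\Gamma_1,\dots,\Gamma_N]^T .$$
Player $i$ keeps an estimate $y_i=[y_{i1},\dots,y_{iN}]^T$ of $x$.

**Definition 2.1.** A profile $x^*$ is a Nash equilibrium if, for each $i$, the action $x_i^*$ minimizes $f_i$ when the other actions are held at their values in $x^*$.

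**Assumption 2.1.** Each $f_i$ is of class $C^2$ on $\mathbb R^N$ and convex in $x_i$.

**Assumption 2.2.** $\mathcal G$ is a connected undirected graph.

Under Assumption 2.1, the Nash equilibria are exactly the zeros of $\Gamma$.

The algorithm below is discontinuous, so its solutions have to be defined.

**Definition 2.2.** A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies the equations at almost every time, where each occurrence of $\operatorname{sign}(0)$ may take any value in $[-1,1]$ at each time.

**Remark 2.1.** The arguments of the sign functions below are continuous in the state. Definition 2.2 therefore includes all Filippov solutions, as well as all solutions with the convention $\operatorname{sign}(0)=0$. A bounded measurable vector field has a Filippov solution on $[0,\infty)$ from every initial state [11, §7]. Hence algorithm (4.1) below always has a solution. Our results hold for every solution.

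## 3 Distributed finite-time estimation of the players' actions

This section concerns the estimator of [5],
$$\dot y_{ij}=-\delta_i\operatorname{sign}\Big(\sum_{k=1}^N a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),\qquad i,j\in\mathcal N, \tag{3.1}$$
with gains $\delta_i>0$. Write $\delta=\min_i\delta_i$.

**Theorem 3.1.** *Let Assumption 2.2 hold, and let each $x_j(\cdot)$ be Lipschitz with constant $\mu<\delta$. Then every solution of (3.1) satisfies $y_i(t)=x(t)$ for all $i\in\mathcal N$ and all*
$$t\ge T_1:=\frac{\max_{i,j}|y_{ij}(0)-x_j(0)|}{\delta-\mu}. \tag{3.2}$$

*Proof.* Fix $j$ and put $e_i=y_{ij}-x_j$. Almost everywhere,
$$\dot e_i=-\delta_i\operatorname{sign}(s_i)-\dot x_j,\qquad s_i=\sum_{k=1}^N a_{ik}(e_i-e_k)+a_{ij}e_i. \tag{3.3}$$
In particular $W=\max_i|e_i|$ is Lipschitz. Take a time $t$ at which (3.3) holds and $W(t)>0$. Replacing $(x,y)$ by $(-x,-y)$ if necessary, we may assume that $S=\{i:e_i(t)=W(t)\}$ is nonempty.

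For $i\in S$, every term of $s_i(t)$ is nonnegative. If $S\ne\mathcal N$, choose $i\in S$ with a neighbor outside $S$. If $S=\mathcal N$, choose $i$ with $a_{ij}>0$. Connectivity permits either choice, and in either case one term is positive. Thus $s_i(t)>0$ and
$$\dot e_i(t)=-\delta_i-\dot x_j(t)\le-(\delta-\mu).$$
Since $e_i$ touches $W$ from below at $t$, Lemma 2.1 applies with $c=\delta-\mu$. □

**Remark 3.1.** Theorem 3.1 is a tracking result of the type introduced in [7], and its statement is not claimed as new. It contains [5, Theorem 3.1], which assumes $\|\dot x\|\le\mu$ and $\delta>\sqrt N\mu$. The symmetry of the weights was not used, so this theorem and those of Section 4 also hold for strongly connected directed graphs.

## 4 Distributed finite-time Nash equilibrium seeking for strongly monotone games

Let $H(x)$ be the Jacobian matrix of $\Gamma$. The last hypothesis of [5] is strong monotonicity, in the following form.

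**Assumption 4.1.** For some $m>0$, one has $v^TH(x)v\ge m\|v\|^2$ for all $x,v\in\mathbb R^N$.

Given speed limits $0<u_i\le\bar u_i$, define
$$p_i(r)=\min\{\bar u_i,\max\{u_i,r\}\},\qquad P_i(v)=p_i(|v|)\operatorname{sign}(v).$$
The function $P_i$ is nondecreasing whichever value in $[-1,1]$ is given to $\operatorname{sign}(0)$. The algorithm of [5] is
$$\dot x_i=-P_i\big(\Gamma_i(y_i)\big),\quad i\in\mathcal N,\qquad\text{together with (3.1).} \tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let*
$$\min_i\delta_i>\max_i\bar u_i. \tag{4.2}$$
*Then the game has exactly one Nash equilibrium $x^*$. Every solution of (4.1) satisfies $x(t)=y_1(t)=\dots=y_N(t)=x^*$ for all $t\ge T_1+T_2$, where $T_1$ is given by (3.2) with $\mu=\max_i\bar u_i$, and*
$$T_2=\frac{\sum_i\bar u_i\,|\Gamma_i(x(T_1))|}{m\min_i u_i^2}.$$

*Proof.* Put $g(t)=\Gamma(x(t))$. Since $|\dot x_j|\le\mu$, Theorem 3.1 gives $y_i=x$ on $[T_1,\infty)$. Hence $\dot x_i=-P_i(g_i)$ for all $i$, almost everywhere on this interval. There, define
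$$W(t)=\sum_{i=1}^N\int_0^{g_i(t)}P_i(v)\,dv .$$
This function is locally Lipschitz, and $\sum_i u_i|g_i|\le W\le\sum_i\bar u_i|g_i|$.

Take a time $t>T_1$ at which the equations for $\dot x$ hold and $W(t)>0$. Because each $P_i$ is nondecreasing, for every $\tau\ge T_1$ we have
$$W(\tau)=W(t)+\sum_{i=1}^N\int_{g_i(t)}^{g_i(\tau)}P_i(v)\,dv\ \ge\ W(t)-\dot x(t)^T\big(g(\tau)-g(t)\big)=:w(\tau). \tag{4.3}$$
So $w$ touches $W$ from below at $t$. Some $g_i(t)$ is nonzero, and for that player $|\dot x_i(t)|\ge u_i$. Therefore
$$\dot w(t)=-\dot x(t)^TH(x(t))\,\dot x(t)\le-m\|\dot x(t)\|^2\le-m\min_i u_i^2 .$$
By Lemma 2.1, $\Gamma(x(t))=0$ for all $t\ge T_1+T_2$.

As solutions exist, $\Gamma$ has a zero $x^*$. If $x^*+v$ is also a zero, then
$$0=v^T\big(\Gamma(x^*+v)-\Gamma(x^*)\big)=\int_0^1v^TH(x^*+\theta v)v\,d\theta\ge m\|v\|^2,$$
so $v=0$. Thus $x^*$ is the only Nash equilibrium, and $x(t)=x^*$ for $t\ge T_1+T_2$. □

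**Remark 4.1.** In [5, Theorem 4.1] the gains are chosen within the proof, subject to $\min_i\delta_i>\sqrt N\sum_i\bar u_i$. This implies (4.2), so that theorem is recovered in full. The integral function is not differentiable in $x$ on the surfaces $\Gamma_i(x)=0$, along which a solution may slide. Inequality (4.3) holds at these times as well.

The result for quadratic games, [5, Theorem 3.2], needs no further Lyapunov function.

**Corollary 4.1.** *Let Assumption 2.2 hold. Let the costs be quadratic, with $\Gamma(x)=Hx+h$, where $H$ is symmetric and strictly diagonally dominant with positive diagonal. If all $\alpha_i>0$ and $\min_i\delta_i>\max_i\alpha_i$, then along every solution of*
$$\dot x_i=-\alpha_i\operatorname{sign}\big(\Gamma_i(y_i)\big),\quad i\in\mathcal N,\qquad\text{together with (3.1),}$$
*the actions reach the unique Nash equilibrium in finite time and remain there.*

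*Proof.* Assumption 2.1 holds because $H_{ii}>0$. From $2|v_iv_k|\le v_i^2+v_k^2$ we get
$$v^THv\ge\sum_i\Big(H_{ii}-\sum_{k\ne i}|H_{ik}|\Big)v_i^2,$$
which gives Assumption 4.1. Apply Theorem 4.1 with $u_i=\bar u_i=\alpha_i$. □

**Remark 4.2.** The same proof covers actions $x_i\in\mathbb R^{n_i}$. Read (3.1) coordinatewise, so that Theorem 3.1 applies to each coordinate. In the equation for $\dot x_i$, replace $|v|$ by $\|v\|$ and $\operatorname{sign}(v)$ by $v/\|v\|$, which at $v=0$ may be any vector of norm at most one. Take $W=\sum_i\int_0^{\|g_i\|}p_i(r)\,dr$. The monotonicity of $p_i$ and the Cauchy–Schwarz inequality give
$$\int_{\|v\|}^{\|v'\|}p_i(r)\,dr\ \ge\ p_i(\|v\|)\big(\|v'\|-\|v\|\big)\ \ge\ P_i(v)^T(v'-v).$$
This yields the inequality $W\ge w$ of (4.3). The remaining steps are unchanged, with norms in place of absolute values.

## 5 An example

The following example is not needed for the proof. It shows that Theorem 4.1 is false without a condition on the gains. More precisely, the right side of (4.2) cannot be replaced by $\kappa\max_i\bar u_i$ for any $\kappa<1$.

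Let $0<\delta<1$ and $m=1-\delta$. Take two players joined by a single edge of weight one, with $u_i=\bar u_i=1$, $\delta_i=\delta$ and
$$f_1(x)=\tfrac m2x_1^2+\delta x_1x_2,\qquad f_2(x)=\tfrac m2x_2^2-\delta x_1x_2 .$$
Then $\Gamma(x)=(mx_1+\delta x_2,\ mx_2-\delta x_1)$. Assumptions 2.1, 2.2 and 4.1 hold, and $x^*=0$.

Let $R(a,b)=(-b,a)$. Define a curve of period four by $x(t)=(1-t,t)$ on $[0,1]$ and $x(t+1)=Rx(t)$ for all real $t$. Put $z(t)=\delta x(t-m)$. On $[0,1]$ we have $z(t)=\delta(1-|t-m|,\ t-m)$, and substitution gives the following values.

| | $0<t<m$ | $m<t<1$ |
|---|---|---|
| $\Gamma_1(z)$ | $\delta t>0$ | $\delta m(1+m-t)+\delta^2(t-m)>0$ |
| $\Gamma_2(z)$ | $\delta m(t-m)-\delta^2(\delta+t)<0$ | $\delta(t-1)<0$ |
| $z_1-x_1$ | $(1+\delta)(t-m)<0$ | $m(t-m)>0$ |
| $z_2-x_2$ | $-m(t+\delta)<0$ | $-m(t+\delta)<0$ |

Hence, coordinatewise and almost everywhere on $[0,1]$,
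$$\dot x=-\operatorname{sign}\Gamma(z),\qquad \dot z=-\delta\operatorname{sign}(z-x). \tag{5.1}$$
The rotation $R$ commutes with $\Gamma$ and with the coordinatewise sign, so (5.1) holds for almost all $t$.

Now set $y_1=y_2=z$. The equations for $x_i$, and for $y_{ij}$ with $i\ne j$, are exactly (5.1). For $i=j$ the argument of the sign in (3.1) vanishes, so the equation only requires $|\dot z_j|\le\delta$, which holds. Thus (4.1) has a periodic solution with $|x_1|+|x_2|\equiv1$, and it never approaches $x^*$.

This is also a Filippov solution. At almost every time the only vanishing arguments are $y_{11}-y_{21}$ and $y_{22}-y_{12}$, and they take all four sign patterns on open sets arbitrarily close to the current state.

## 6 Conclusion

For smooth strongly monotone games over connected graphs, both stages of the finite-time theorem of [5] follow from one elementary touching lemma. The argument includes sliding motions, vector actions and the quadratic case. It gives explicit settling times whenever every gain exceeds the largest speed limit, and no smaller multiple of that limit suffices in general. The borderline case $\min_i\delta_i=\max_i\bar u_i$, which lies outside the range of gains in the proof of [5], is not decided here.
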